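# Sparse Interactions: Sharp Thresholds for Noiseless Identification of Fixed-Order Multilinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, to first order, how many noiseless measurements with $\pm1$ inputs are needed to identify a sparse multilinear system. The interaction order $D$ is fixed, at most $S$ of the $N=\binom MD$ coefficients are nonzero, and their values are arbitrary real numbers. As $S\to\infty$ with $S\le N/2$, the threshold is $K^*=S\max\{1,\,2\ln(N/S)/\ln S\}$. Above it, random inputs identify any given system with high probability. Below it, no nonadaptive binary design has this guarantee. The threshold for random inputs to identify all $S$-sparse systems simultaneously is $2K^*$. Both thresholds are those of a linear system with $N$ independent inputs, so no pattern of interactions raises the first-order cost. The results concern identifiability and do not provide an efficient decoder. The main tool is a counting version of the inverse Littlewood–Offord theorem for sparse polynomials.**

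## I. Introduction

The effect of a gene often depends on the state of other genes. An experimenter who wants to find these interactions can set the level of each gene, but cannot set their products separately. With $M$ genes and interactions of order $D$, an experiment has $M$ controls, while there are $N=\binom MD$ unknown coefficients.

Nazer and Nowak [1] modeled this task as compressed sensing of a sparse multilinear function from random binary inputs. They asked how few measurements permit perfect reconstruction. They also observed that overlapping interactions make the output heavy-tailed, and suggested that the answer might depend on the pattern of the interactions as well as their number.

We settle the noiseless identification problem to first order, for every fixed $D$ and all growing sparsity levels $S\le N/2$. The dependence among the products costs nothing, even in the leading constant. If $S=N^\theta$ with $0<\theta<1$, the number of measurements needed per interaction is
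$$\max\{1,\ 2(1-\theta)/\theta\}+o(1).$$
In particular, once $S\ge N^{2/3}$, finding the interactions takes asymptotically no more measurements than finding their strengths when their locations are known.

### A. Related Work

The bounds of [1] use the restricted isometry property, and include $O(S\log^3S\log N)$. For fixed $D$, the small-ball theorem of Lecué and Mendelson [2], combined with hypercontractivity, gives $\ell_1$ recovery from $O(S\log(eN/S))$ measurements. These results come with efficient decoders. Our count is smaller by a factor of order $\log S$ when $S\le N^{1-\Omega(1)}$, but we decode by exhaustive search.

That logarithmic saving is familiar from coin weighing [3], [4]. Choi and Kim [5] obtained it for graphs. Bshouty and Mazzawi [6] proved that $O(S\log M/\log S)$ specially designed additive queries determine a real-weighted hypergraph of constant rank, with an unspecified constant depending on the rank. See also [7] for Fourier coefficients of bounded order.

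The closest sharp result is due to Ferber, Sah, Sawhney, and Zhu [8]. They found the threshold for every $s$ columns of an i.i.d. sign matrix to be independent, when $s$ is a fixed fraction of the number of rows. This is the case $D=1$ of our simultaneous threshold in that regime, and their transition window is finer than ours. For higher orders, the rank of the entire measurement matrix is studied in [9], [10].

The difficulty for $D>1$ is that each measurement must rule out a typical competitor with probability $1-S^{-1/2+o(1)}$. Polynomial Littlewood–Offord inequalities, from [11] to the optimal bound in [12], are governed by the number of disjoint monomials. That number is at most $M$, which may be far smaller than $S$. We instead count the polynomials that concentrate, as Ferber, Jain, Luh, and Samotij [13] did for linear forms.

Several ingredients come from earlier work. Reduction modulo a prime appears in [6], [8], and [8] also uses two batches of measurements. Our treatment of large Fourier coefficients follows Halász [14] and Nguyen and Vu [15]. Monotonicity of the bias of a tensor is a basic property of analytic rank [16]. The variance computation in Appendix A is of the type used by de Jong [17]. Lemma 2(i) is an uncertainty principle in the spirit of [18], and Section VIII proves existence by Fourier inversion, as in [19].

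## II. Problem Statement

For $m\subseteq\{1,\dots,M\}$, write $a^m=\prod_{i\in m}a_i$. A *system* is a function
$$f(\mathbf a)=\sum_{|m|=D}x_m a^m,\qquad \mathbf a\in\{-1,1\}^M,$$
with real coefficients. It is *$S$-sparse* if at most $S$ of its $N=\binom MD$ coefficients are nonzero. All polynomials that serve as systems or competitors are multilinear.

A *design* is a list of inputs $\mathbf a_1,\dots,\mathbf a_K\in\{-1,1\}^M$, possibly random, chosen before any output is seen. In the *random design*, these inputs are independent and uniform. A decoder is a measurable rule that receives the design and the exact outputs $f(\mathbf a_k)$. The vector of outputs is $\mathbf A\mathbf x$, where $\mathbf A$ is the $K\times N$ matrix of monomial values. We also write it as $\mathbf Af$.

For $2\le s\le N$, define
$$\kappa(s)=\max\Big\{1,\frac{2\ln(N/s)}{\ln s}\Big\},\qquad K^*(s)=s\,\kappa(s).$$
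We will often use
$$\tfrac23\,s\ln N\le K^*(s)\ln s\le 2s\ln N. \tag{1}$$

Throughout, $D$ and $\epsilon\in(0,1)$ are fixed. Asymptotic statements refer to growing sparsity and are uniform in $M$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $D$ and $\epsilon$. We write $\chi(t)=e^{2\pi it}$, and $\langle t\rangle$ is the distance from $t$ to the nearest integer.

## III. Summary of Main Results

*Theorem 1:* Fix $D\ge1$ and $\epsilon\in(0,1)$. Let $S\to\infty$ with $S\le N/2$.

(a) If $K\ge(1+\epsilon)K^*(S)$, then under the random design any given $S$-sparse system is, with probability $1-o(1)$, the only $S$-sparse system with its outputs. The bound is uniform over systems.

(b) If $K\le(1-\epsilon)K^*(S)$, then for every design and decoder there is an $S$-sparse system that is recovered with probability $o(1)$.

(c) If $K\ge(1+\epsilon)\,2K^*(S)$, then with probability $1-o(1)$ the random design gives distinct outputs to all $S$-sparse systems.

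(d) If $K\le(1-\epsilon)\,2K^*(S)$, then with probability $1-o(1)$ the random design gives the same outputs to two different $S$-sparse systems.

*Remark 1:* The proofs of (a) and (c) allow all interactions of order at most $D$.

Since $K^*(2S)=(2+o(1))K^*(S)$, we may replace $2K^*(S)$ by $K^*(2S)$ in (c) and (d). Section IV reduces (a) and (c) to a finite field statement, which is proved in Sections VI and VII. Part (b) is proved in Section V and part (d) in Section VIII.

## IV. Finite Field Formulation

Given $s$, fix a prime $p$ with
$$s^{10/\epsilon}\le p\le 2s^{10/\epsilon}. \tag{2}$$

*Theorem 2:* Let $s\le N$ be sufficiently large, and let $f$ be an $s$-sparse polynomial of degree at most $D$ over $\mathbb F_p$, possibly zero. Use the random design with $K\ge(1+3\epsilon)K^*(s)$. With probability at least $1-e^{-\sqrt s}$, no other $s$-sparse polynomial of degree at most $D$ over $\mathbb F_p$ has the same outputs as $f$.

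*Proof of Theorem 1(a) and (c):* We use Theorem 2 with $\epsilon/3$ in place of $\epsilon$. A real dependence among columns of $\mathbf A$ gives an integer dependence with coprime coefficients, and hence a dependence modulo $p$. Taking $s=2S$ and $f=0$ proves (c).

For (a), take $s=S$ and let $f$ have support $T$. Choose a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb Q$ that sends each $x_m$, $m\in T$, to a nonzero integer $\tilde x_m$. For $j\in\mathbb Z$, let $f_j$ be the reduction modulo $p$ of the sum of the terms $p^{-j}\tilde x_ma^m$ for which $\tilde x_m$ has $p$-adic valuation exactly $j$. There are at most $S+1$ distinct $f_j$, including zero. With probability $1-o(1)$, the conclusion of Theorem 2 holds for all of them.

Suppose that a real system $g\ne f$, with support $T'$ of size at most $S$, has the same outputs as $f$. If $T\subseteq T'$, the columns in $T'$ are dependent, which contradicts uniqueness for zero. Otherwise $\phi(g)\ne\phi(f)$, where $\phi$ acts on coefficients. Write $\phi(g)-\phi(f)=p^jv$, where $v$ has denominators prime to $p$ and is nonzero modulo $p$. Then $\mathbf Av=0$. Modulo $p$, the polynomial $f_j+v$ is supported on $T'$, differs from $f_j$, and has the same outputs. This is again a contradiction. ■

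## V. Initial Observations

### A. The Counting Bound

By a volume comparison, a ball of radius $R\sqrt K$ in $\mathbb R^K$ meets at most $(C(R+1))^K$ cubes of the unit grid.

*Proof of Theorem 1(b):* It suffices to give a random system on which every fixed design and decoder succeed with probability $o(1)$.

If $\kappa(S)=1$, then $K<S$. Put independent Gaussian coefficients on a fixed support of size $S$. Their conditional law given the outputs has no atoms, so the probability of success is zero.

If $\kappa(S)>1$, choose a uniform support of size $S$ and independent sign coefficients. There are at least $(N/S)^S$ equally likely systems, and $\mathbb E\|\mathbf A\mathbf x\|_2^2=KS$. With probability $1-o(1)$, the output is an integer vector of squared norm at most $KS\ln S$. The number of such vectors is at most
$$(CS\ln S)^{K/2}\le (N/S)^{(1-\epsilon/2)S}.$$
The decoder succeeds on at most one system for each of them. ■

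### B. Small Sets of Inputs

For a set $Y$ of inputs, let $\mathcal P_Y$ be the space of polynomials of degree at most $D$ in $Y$ over $\mathbb F_p$. Set $\tau=1/\ln s$.

*Definition 1:* A sequence of points in $\{-1,1\}^Y$ is *$t$-balanced* if, for every subspace of $\mathcal P_Y$, the fraction of the points lying in its common zero set exceeds the uniform probability of that set by at most $t$.

*Lemma 1:* Take $K'\ge\epsilon K^*(s)$ random inputs. With probability at least $1-\exp(-s^{2/3})$, their restrictions to every $Y$ with $|Y|\le s^{1/(8D)}$ are $\tau$-balanced.

*Proof:* Here $\dim\mathcal P_Y=O(s^{1/8})$, so there are $\exp(O(s^{1/4}\ln N))$ choices of $Y$ and a subspace. By Hoeffding's inequality, each fails with probability at most $\exp(-2\tau^2K')$. Now use (1). ■

*Lemma 2:* Let $y_1,\dots,y_r$ be $2\tau$-balanced, and let $W$ be a set of monomials in $\mathcal P_Y$.

(i) A subspace of $\operatorname{span}W$ that vanishes at all but a fraction $q$ of the $y_i$ has dimension at most $(q+2\tau)|W|$.

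(ii) Let $P_i\subseteq\mathbb F_p$ satisfy $|P_i|\le e^{b_i}$, where $0\le b_i\le\ln p$. The number of $h\in\operatorname{span}W$ with $h(y_i)\in P_i$ for all $i$ is at most
$$\exp\Big(|W|\Big(\frac1r\sum_ib_i+O(1)\Big)\Big).$$

*Proof:* Monomials are linearly independent functions, so evaluation on some set of $|W|$ points is a bijection from $\operatorname{span}W$ to $\mathbb F_p^{|W|}$. The same holds for every translate of this set under coordinatewise multiplication. A subspace of dimension $j$ is therefore nonzero on at least $j$ points of each translate. By averaging, it is nonzero on at least a fraction $j/|W|$ of the cube. This proves (i).

For (ii), scan the points in increasing order of $b_i$. Keep each evaluation functional that is independent of the earlier ones, and give it weight $b_i$. Complete these functionals to a basis, giving weight $\ln p$ to each added one. The logarithm of the number of $h$ is at most the total weight. By (i), for $0\le t<\ln p$, the number of weights above $t$ is at most $|W|(r^{-1}\#\{i:b_i>t\}+2\tau)$. Integrate over $t$ and use $\tau\ln p=O(1)$. ■

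### C. Bias

Let $T$ be a real array indexed by $V_1\times\dots\times V_d$, where the $V_j$ are disjoint. Let the variables $\xi_i$ be independent, taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Define
$$T(\xi)=\sum T(i_1,\dots,i_d)\,\xi_{i_1}\cdots\xi_{i_d},\qquad \operatorname{bias}(T)=\mathbb E\,\chi(T(\xi)).$$
The bias depends only on the entries modulo 1. If $T_i$, $i\in V_1$, are the slices of $T$, averaging over the first direction gives
$$\operatorname{bias}(T)=\mathbb E\prod_i\cos^2(\pi T_i(\xi))\le\mathbb E\exp\Big(-4\sum_i\langle T_i(\xi)\rangle^2\Big). \tag{3}$$
The same formula holds in every direction. Hence the bias is nonnegative, and deleting indices cannot decrease it.

*Lemma 3:* Let $g$ be a real polynomial of degree at most $d$ with coefficients $g_m$. For disjoint sets of inputs $V_1,\dots,V_d$, put $T(i_1,\dots,i_d)=2^dg_{\{i_1,\dots,i_d\}}$. Then
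$$|\mathbb E\,\chi(g(\mathbf a))|^{2^d}\le\operatorname{bias}(T).$$

*Proof:* Condition on the inputs outside the $V_j$. Apply Cauchy–Schwarz once for each $V_j$, introducing independent copies $a_i'$ of its inputs. The resulting alternating sum of $2^d$ values of $g$ cancels every monomial that misses some $V_j$. What remains is $\sum g_m\prod_{i\in m}(a_i-a_i')$, which has the law of $T(\xi)$. ■

A $d$-set is *transversal* to a partition into $d$ parts if it meets each part. For a uniformly random assignment to parts, this has probability $d!/d^d\ge e^{-d}$. Thus some partition retains at least a fraction $e^{-d}$ of any nonnegative weights on $d$-sets.

## VI. Counting Concentrated Polynomials

We show that agreement with a fixed function confines the coefficients of a sparse polynomial to short lists. Let $Z$ be a set of inputs. Fix $\beta\in(0,1/10]$ and put $\Lambda=s^\beta$.

*Definition 2:* A *profile* assigns an integer or the value $\Lambda$ to each nonempty $u\subseteq Z$ of size at most $D$. Its values $\omega(u)$ must satisfy
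$$\Lambda\le\omega(u)\le s/\Lambda^2,\qquad \sum_{u:\,\omega(u)>\Lambda}\omega(u)\le2^Ds.$$
A set $m$ is *crowded* if it splits into nonempty sets $u,v$ with $\omega(u)\omega(v)>s/\Lambda$.

In such a split, both $\omega(u)$ and $\omega(v)$ exceed $\Lambda$. Summing $\omega(u)\omega(v)\Lambda/s$ over all pairs with this property gives
$$\#\{\text{crowded sets}\}\le4^Ds\Lambda. \tag{4}$$

Fix $1\le d\le D$. Let $g$ be a polynomial in $Z$ over $\mathbb F_p$ of degree at most $d$, and let $\mathbf x=(x_m)_{|m|=d}$ be its vector of top coefficients. Call $g$ *admissible* if $\mathbf x$ has at most $s$ nonzero entries and each $u$ lies in at most $\omega(u)$ sets of its support. The terms of lower degree are unrestricted.

*Theorem 3:* Let $s\le N$ be sufficiently large in terms of $D,\epsilon,\beta$. Fix a profile, a function $w:\{-1,1\}^Z\to\mathbb F_p$, and $\rho\in[4/p,1]$. There are two collections, each of at most $\exp(s\Lambda^{-1/4}\ln N)$ assignments of lists $P_m\subseteq\mathbb F_p$, such that the following holds for every admissible $g$ with $\mathbb P(g=w)\ge\rho$.

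(i) Some assignment in the first collection has $x_m\in P_m$ and $|P_m|\le8/\rho$ for every crowded $d$-set $m$.

(ii) If $\mathbf x$ vanishes on crowded sets, some assignment in the second collection has, for every $d$-set $m$,
$$x_m\in P_m,\qquad |P_m|\le\max\Big\{1,\frac{\Lambda^2}{\rho\sqrt s}\Big\}.$$

The factor $\sqrt s$ in (ii) produces the constant 2 in $K^*$. Crowded coefficients do not receive this factor, but by (4) their locations are cheap to describe.

We need two facts about bias. A *flattening* of an array is the matrix obtained by splitting its directions into two nonempty groups. We write $|T|$ for the array of absolute values. The first lemma is proved in Appendix A.

*Lemma 4:* For $d\ge1$ and $\gamma>0$ there is $c=c(d,\gamma)>0$ such that the following holds for large $s$. Let $T$ be a $d$-array with entries in $[-\frac12,\frac12]$, at most $2s$ of them nonzero. Suppose that the sum $V$ of the squared entries is at least $s^\gamma$, and that every flattening of $|T|$ has squared operator norm at most $s^{-\gamma}V$. Then $\operatorname{bias}(T)\le\exp(-s^c)$.

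*Lemma 5:* If a $d$-array $T$ has bias $b>0$, there is a set $I$ of $O(1+\ln(1/b))$ indices with the following property. From $I$ and the entries involving an index in $I$, a fixed rule determines every entry of $T$ modulo 1 to within $1/20$.

*Proof:* Let $\Psi(I)$ be the bias after deleting all indices outside $I$. Then $\Psi(\emptyset)=1$ and $\Psi(I)\ge b$. Put $\alpha=4^{-d}/25$. Starting from the empty set, add a transversal $m$ disjoint from $I$ whenever $\Psi(I\cup m)<(1-\alpha)\Psi(I)$. This stops with $|I|\le d\alpha^{-1}\ln(1/b)$.

Let $m$ be a transversal disjoint from the final $I$, and restrict $T$ to $I\cup m$. Let $F(\zeta)$ be the conditional expectation of $\chi(T(\xi))$ given that the $d$ variables in $m$ equal $\zeta$. Averaging over $I\cap V_j$ gives a nonnegative product of squared cosines that does not involve $\zeta_j$, times a phase that equals 1 when $\zeta_j=0$. So replacing $\zeta_j$ by zero cannot decrease $|F|$. It follows that $|F(\zeta)|\le F(0)=\Psi(I)$.

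On the other hand, $\mathbb EF(\zeta)\ge(1-\alpha)\Psi(I)$. The all-ones vector has probability $4^{-d}$, so $\operatorname{Re}F(\mathbf 1)\ge\frac{24}{25}\Psi(I)$. The argument of $F(\mathbf 1)$ is therefore within $2\pi/20$ of zero. Finally, $F(\mathbf 1)=\chi(T(m))F'$, where $F'$ depends only on entries involving $I$. Use $-\arg(F')/2\pi$ as the estimate of $T(m)$. ■

*Proof of Theorem 3:* For nonzero $\theta\in\mathbb F_p$, let $\mathcal G_\theta$ be the set of admissible $g$ with $|\mathbb E\chi(\theta(g-w)/p)|\ge1/p$. Call $g,g'$ *$\theta$-orthogonal* if
$$|\mathbb E\chi(\theta(g-g')/p)|\le1/(2p^2).$$
Suppose $n$ members of $\mathcal G_\theta$ are pairwise $\theta$-orthogonal. Add the functions $\chi(\theta(g-w)/p)$ after rotating each to have positive mean. Comparing the squared mean of the sum with its second moment gives $n^2/p^2\le n+n^2/(2p^2)$. Thus
$$n\le2p^2. \tag{5}$$

*Step 1: Choosing frequencies.* Given $g$ with $\mathbb P(g=w)\ge\rho$, let $\Gamma=\{\theta:g\in\mathcal G_\theta\}$. Fourier inversion gives $\rho\le(|\Gamma|+2)/p$, so $|\Gamma|\ge\rho p/2$.

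If $v\in\mathbb F_p$ satisfies $\langle\theta v/p\rangle\le1/10$ for at least nine tenths of $\theta\in\Gamma$, the average of $\chi(\theta v/p)$ over $\Gamma$ has real part at least $1/2$. By Parseval's identity, there are at most $4p/|\Gamma|\le8/\rho$ such $v$. A random sample of $\lceil10\ln p\rceil$ elements of $\Gamma$ has positive probability of violating the inequality for every other $v$. Hence there is a nonempty $\Theta\subseteq\Gamma$ of size $O(\ln s)$ for which the sets
$$B(t)=\{v:\langle\theta v/p\rangle\le t\text{ for all }\theta\in\Theta\}$$
satisfy $|B(1/10)|\le8/\rho$.

Put $\delta=\Lambda/\sqrt s$ and $k=\lfloor1/(20\delta)\rfloor$. The $k$-fold sumset of $B(2\delta)$ lies in $B(1/10)\ne\mathbb F_p$. The Cauchy–Davenport inequality $|U+U'|\ge\min\{p,|U|+|U'|-1\}$ gives $k(|B(2\delta)|-1)\le8/\rho$. Since cardinalities are integers,
$$|B(2\delta)|\le\max\{1,\Lambda^2/(\rho\sqrt s)\}. \tag{6}$$

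We now construct the lists from a short record of $g$. Each record includes $\Theta$.

*Step 2: Part (i).* By (4), we can fix $O(\ln s)$ partitions of $Z$ such that each crowded $d$-set is transversal to one of them. For each $\theta$, also fix a maximal pairwise $\theta$-orthogonal subfamily of $\mathcal G_\theta$.

For each $\theta\in\Theta$, record a member $g'$ of this subfamily that is not $\theta$-orthogonal to $g$. There are at most $2p^2$ choices. For each partition, Lemma 3 shows that the array of $\theta(g-g')/p$ has bias at least $(2p^2)^{-2^d}$. Record the set $I$ from Lemma 5, which has size $O(\ln s)$. Record also all nonzero $x_m$ with $m\cap I\ne\emptyset$, of which there are at most $|I|s/\Lambda^2$. The number of records is $\exp(O(s\Lambda^{-2}\ln^3s\,\ln N))$.

The record determines $2^d\theta x_m/p$ modulo 1 to within $1/20$, for every crowded $m$ and every $\theta\in\Theta$. Let $P_m$ consist of the values compatible with these estimates. Multiplication by $2^d$ sends their differences into $B(1/10)$. This proves (i).

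*Step 3: A cover for part (ii).* Let $\mathcal X_\theta$ be the set of top coefficient vectors of members of $\mathcal G_\theta$ that vanish on crowded sets. Use the squared distance
$$\Delta_\theta^2(\mathbf x,\mathbf x')=\sum_m\langle2^d\theta(x_m-x_m')/p\rangle^2.$$
We claim that $\mathcal X_\theta$ is covered by at most $\exp(s\Lambda^{-1/3}\ln N)$ balls of squared radius $\Lambda$.

Consider the members of $\mathcal X_\theta$ in a ball of squared radius $V\ge\Lambda$. Put $t=\lceil s/\sqrt\Lambda\rceil$. Classify these members by the positions and values of their $t$ coordinates farthest from the center (all coordinates, if there are fewer). There are $\exp(O(t\ln N))$ classes. For two members $\mathbf x,\mathbf x'$ of one class, each summand of $\Delta_\theta^2(\mathbf x,\mathbf x')$ is at most $4V/t$.

Suppose $\Delta_\theta^2(\mathbf x,\mathbf x')>V/2$. Choose a partition that retains a fraction $e^{-d}$ of this sum. Let $T$ be the corresponding array with entries $2^d\theta(x_m-x_m')/p$, reduced to $[-\frac12,\frac12]$.

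By Cauchy–Schwarz, the squared norm of a zero-one matrix is at most the largest product of a row sum and a column sum that meet at a nonzero entry. Since the supports of $\mathbf x$ and $\mathbf x'$ are uncrowded, every flattening of either support indicator has squared norm at most $s/\Lambda$. So every flattening of $|T|$ has squared norm at most
$$\frac{4V}{t}\cdot\frac{4s}{\Lambda}\le\frac{16V}{\sqrt\Lambda}.$$
Lemma 4 applies with $\gamma=\beta/3$. By Lemma 3, any polynomials of degree at most $d$ with top coefficients $\mathbf x$ and $\mathbf x'$ are $\theta$-orthogonal.

By (5), a maximal subset of the class with pairwise squared distances above $V/2$ has at most $2p^2$ members. We have therefore halved the squared radius at the cost of a factor $\exp(O(t\ln N))$ in the number of balls. Start with center zero and $V=s$, and repeat $O(\ln s)$ times. This proves the claim.

*Step 4: Part (ii).* For each $\theta\in\Theta$, record a ball of this cover containing $\mathbf x$, with center $\mathbf c^\theta$. The inequality
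$$\langle2^d\theta(x_m-c_m^\theta)/p\rangle\le\delta \tag{7}$$
fails for at most $\Lambda/\delta^2=s/\Lambda$ coordinates. Record these coordinates and their values, and give them singleton lists. For every other $m$, let $P_m$ be the set of values satisfying (7) for all $\theta\in\Theta$. Its size is bounded by (6). The number of records is $\exp(O(s\Lambda^{-1/3}\ln s\,\ln N))$, which is within the stated bound. ■

## VII. Identification Above the Threshold

We prove Theorem 2 using two independent batches, of sizes
$$K_1=\lceil(1+\epsilon)K^*(s)\rceil,\qquad K_2=\lceil\epsilon K^*(s)\rceil.$$
Let $\mathcal B_1,\mathcal B_2$ be the events of Lemma 1 for these batches. The first batch leaves few candidates, and the second removes the incorrect ones.

### A. The First Batch

*Lemma 6:* Let $X$ be the number of $s$-sparse polynomials of degree at most $D$ that agree with $f$ on the first batch. For every sufficiently small fixed $\eta>0$ and all large $s$,
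$$\mathbb E[X\,\mathbf 1_{\mathcal B_1}]\le\exp(C\eta s\ln N),$$
where $C$ does not depend on $\eta$.

*Proof:* *Step 1: Types.* Let $g$ be an $s$-sparse polynomial. The *load* of an input is the number of terms of $g$ containing it. Put $J=\lceil D/\eta\rceil$ and $\beta_j=\eta(30D)^{j-J}$ for $0\le j\le J$. The loads sum to at most $Ds$. So for some $1\le j\le J$, the inputs with load in
$$(s^{1-2\beta_j},\,s^{1-2\beta_{j-1}}]$$
occur in at most $\eta s$ terms. Set $\beta=\beta_j$ and $\Lambda=s^\beta$. Let $Y$ be the set of inputs with load above this interval, and let $Z$ be its complement. Then $|Y|\le Ds^{2\beta_{j-1}}\le s^{1/(8D)}$, and
$$n:=\dim\mathcal P_Y\le\Lambda^{1/12}.$$

Let $g_0$ consist of the terms that contain an input with load in the interval, together with the terms supported in $Y$. It has at most $2\eta s$ terms. Write
$$g=g_0+\sum_{\emptyset\ne m\subseteq Z}h_m(y)\,z^m,$$
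and let $W_m$ be the set of monomials of $h_m$. Let $\omega(u)$ be the larger of $\Lambda$ and the number of terms of $g-g_0$ containing $u$. This is a profile.

The *type* of $g$ consists of $j,Y,g_0,\omega$, and the sets $W_m$ for crowded $m$. A profile exceeds $\Lambda$ on at most $2^Ds/\Lambda$ sets. By (4), the crowded $W_m$ can be chosen in at most $(e4^D\Lambda n)^s$ ways. Hence there are $\exp(O(\eta s\ln N))$ types.

Fix a type. Condition on the restrictions $y_1,\dots,y_{K_1}$ of the inputs to $Y$, and assume that they are $\tau$-balanced. For $g$ of this type, define
$$\rho_g(y)=\mathbb P_z\big(g(y,z)=f(y,z)\big),\qquad \lambda_g(y)=\big\lceil\min\{\ln(1/\rho_g(y)),\ln p\}\big\rceil.$$
Let $\mu_g$ be the average of the $\lambda_g(y_k)$, rounded up. The conditional probability that $g$ passes the first batch is at most
$$\exp(-K_1(\mu_g-2)). \tag{8}$$
We will show that the number of $g$ of this type with $\mu_g=\mu$ is at most
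$$\exp\big((1+\epsilon)K^*(s)\,\mu+O(\eta s\ln N)\big). \tag{9}$$
Since $K_1=o(s\ln N)$, the lemma follows by multiplying (8) and (9) and summing over the types and the $O(\ln s)$ values of $\mu$.

*Step 2: A small sample.* Put $r=\lceil\Lambda^{1/5}\rceil$. For each $g$ under consideration, there is a $2\tau$-balanced sequence $y_1',\dots,y_r'$ for which the numbers $\lambda_i=\lambda_g(y_i')$ have average at most $\mu+1$. Indeed, sample with replacement from the $y_k$ and apply Hoeffding's inequality, noting that $\mathcal P_Y$ has at most $p^{n^2}$ subspaces.

We describe $g$ by a sequence of choices, and call the logarithm of the number of options the *cost*. Record the $y_i'$ and $\lambda_i$ first, at cost $o(s)$.

Next, for $d=D,D-1,\dots,1$, describe the $h_m$ with $|m|=d$ in two stages: the crowded ones, then the uncrowded ones. At each stage, subtract $g_0$ and all previously described terms from both $f$ and $g$. After substituting $y=y_i'$, the remainder of $g$ is admissible of degree at most $d$. It agrees with a known function with probability $\rho_g(y_i')$.

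If $\lambda_i\le\ln p-2$, this probability is at least $e^{-\lambda_i}\ge4/p$. We then apply Theorem 3 with $\rho=e^{-\lambda_i}$ and record an assignment of lists containing the values $h_m(y_i')$. Part (i) serves in the crowded stage and part (ii) in the uncrowded stage. If $\lambda_i>\ln p-2$, we use all of $\mathbb F_p$ as the list. The total cost of these records is $O(rs\Lambda^{-1/4}\ln N)=o(s\ln N)$.

*Step 3: Crowded stages.* Each $W_m$ is part of the type. The lists at $y_i'$ have size at most $e^{\lambda_i+3}$. By Lemma 2(ii), a stage with $t$ terms costs at most $t(\mu+O(1))$.

*Step 4: Uncrowded stages.* Put $\lambda_0=(\frac12-2\beta)\ln s$. The lists at $y_i'$ have size at most $e^{b_i}$, where
$$b_i=\begin{cases}\max\{0,\lambda_i-\lambda_0\},&\lambda_i\le\ln p-2,\\ \ln p,&\text{otherwise.}\end{cases}$$
Record the number $t$ of terms in this stage. Let $q$ be the fraction of indices $i$ with $b_i>0$.

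Where $b_i=0$, all the values $h_m(y_i')$ are known. This reveals every $m$ for which $h_m$ is nonzero at one of these points. Any other nonzero $h_m$ satisfies $1\le(q+2\tau)|W_m|$, by Lemma 2(i). There are thus at most $(q+2\tau)t$ other sets $m$ to identify. Since $\ln\binom Nk\le k\ln(N/s)+s$, identifying them costs at most
$$qt\ln(N/s)+o(s\ln N).$$
Once the sets $m$ are known, choosing all their $W_m$ costs at most $t\ln(en)=O(\eta s\ln N)$. By Lemma 2(ii), the coefficients then cost at most $t(r^{-1}\sum_ib_i+O(1))$.

For every $i$, we have
$$b_i+\mathbf 1_{\{b_i>0\}}\ln(N/s)\le(1+\epsilon)\kappa(s)\lambda_i. \tag{10}$$
This is clear if $b_i=0$. If $\lambda_0<\lambda_i\le\ln p-2$, the left side is at most
$$\lambda_i\max\{1,\ln(N/s)/\lambda_0\}\le\kappa(s)\lambda_i/(1-4\beta),$$
which suffices for $\eta\le\epsilon/20$. If $\lambda_i>\ln p-2$, then by (2) the left side is at most $(1+\epsilon/20)\kappa(s)\ln p$, which also suffices.

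Averaging (10), the stage costs at most $(1+\epsilon)\kappa(s)\,t(\mu+1)+O(\eta s\ln N)$. There are $2D$ stages with at most $s$ terms altogether. Adding their costs proves (9). ■

### B. The Second Batch

A weak anticoncentration bound is now enough. The following finite field analogue of a bound in [11] is proved in Appendix B.

*Lemma 7:* Let $g$ be a polynomial over $\mathbb F_p$ of degree $d$, where $1\le d\le D$. If $g$ contains $r\le p$ pairwise disjoint monomials of degree $d$, then $\mathbb P(g=0)\le Cr^{-c}$.

*Proof of Theorem 2:* A nonzero polynomial of degree at most $D$ is nonzero on at least a fraction $2^{-D}$ of the cube. To see this, fix all inputs outside a monomial of maximal degree. There are $\exp(O(\sqrt s\ln N))$ polynomials with at most $\sqrt s$ terms. By (1), the probability that a nonzero one vanishes on the second batch is at most $\exp(-s^{2/3})$.

Now let $v$ have more than $\sqrt s$ terms, and put $r=\lfloor s^{1/(9D)}\rfloor$. Starting with $Y=\emptyset$, write $v=\sum_mh_m(y)z^m$, and let $d$ be the largest $|m|$ with $h_m\ne0$. If there are $r$ disjoint such sets of size $d$, stop. Otherwise, add the union of a maximal disjoint family of them to $Y$, which lowers $d$, and repeat. We always have $|Y|\le D^2r\le s^{1/(8D)}$. Since $\dim\mathcal P_Y<\sqrt s$, the process stops with $d\ge1$.

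Condition on the restrictions of the second batch to $Y$, and assume that they are $\tau$-balanced. Each of the $r$ selected $h_m$ is nonzero on at least a fraction $2^{-D}-\tau$ of the measurements. So on at least $2^{-D-2}K_2$ measurements, at least $2^{-D-1}r$ of them are nonzero. Lemma 7 and (1) give
$$\mathbb P(\mathcal B_2\text{ holds and }v\text{ vanishes on the second batch})\le\exp(-cs\ln N).$$

Apply this to $v=g-f$ for each candidate $g$ left by the first batch that differs from $f$ in more than $\sqrt s$ terms. Choose $\eta$ in Lemma 6 so that $C\eta<c/2$. The total failure probability is at most $3\exp(-s^{2/3})+\exp(-\frac c2s\ln N)\le e^{-\sqrt s}$. ■

## VIII. Collisions Below the Threshold

The counting bound accounts for only half of the threshold in Theorem 1(d). To reach the full value, we find a sparse kernel vector by Fourier inversion. We use the following lemma, proved in Appendix C.

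*Lemma 8:* If a real polynomial $g$ of degree at most $D$ satisfies $\sum_{|m|=D}\langle2^Dg_m\rangle^2\ge1$, then $|\mathbb E\chi(g)|\le1-c$.

*Proof of Theorem 1(d):* Put $s=2S$. It suffices to find a nonzero $s$-sparse system with zero outputs, since it can be split into a difference of two $S$-sparse systems. If $\kappa(s)=1$, then $K<s$ and any $s$ columns are dependent.

Assume $\kappa(s)>1$ and put $H=s\ln(N/s)$. By monotonicity, we may take $K=\lfloor(1-\epsilon)K^*(s)\rfloor$. Thus
$$s^{K/2}\le e^{(1-\epsilon)H},\qquad K=\Theta(H/\ln s).$$
Let $\gamma=\epsilon/10$, take $\beta>0$ sufficiently small in terms of $D$ and $\epsilon$, and put $\Lambda=\lceil s^\beta\rceil$.

*Step 1: A random candidate.* Form $\Lambda$ disjoint groups of $\lfloor M/\Lambda\rfloor$ inputs. Divide the order-$D$ monomials of each group into $t=\lfloor s/(2\Lambda)\rfloor$ cells of equal size $Q$, discarding fewer than $t$ leftovers. There are $n=\Lambda t\le s/2$ cells, and $Q\ge c(N/s)\Lambda^{-D}$. Since $\ln s\le2\ln(N/s)$, we have
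$$2n\ln Q\ge(1-O(\beta))H.$$
In each cell, choose two independent uniform monomials and take their difference. Let $f$ be the sum of these differences. Call $f$ *full* if the two choices differ in at least $(1-\gamma)n$ cells. Then
$$\mathbb P(f\text{ is not full})\le2^nQ^{-\gamma n}\le e^{-\gamma H/3}. \tag{11}$$

For $\boldsymbol\theta\in(\mathbb R/\mathbb Z)^K$, define
$$\Phi(\boldsymbol\theta)=\mathbb E_f\,\chi(\boldsymbol\theta\cdot\mathbf Af),\qquad \Phi_1(\boldsymbol\theta)=\mathbb E_f\big[\mathbf 1_{\{f\text{ full}\}}\chi(\boldsymbol\theta\cdot\mathbf Af)\big].$$
Both are real by symmetry. Also $\Phi\ge0$, because $\mathbf Af=\mathbf v-\mathbf v'$ for independent copies $\mathbf v,\mathbf v'$ of a sum of $n$ random columns. It suffices to prove that $\int\Phi_1>0$, as this integral is the probability that $f$ is full and $\mathbf Af=0$.

Let $\mathcal M=\{\theta\in\mathbb R/\mathbb Z:\langle2^D\theta\rangle\le\Lambda/\sqrt s\}$, which has measure $\nu=2\Lambda/\sqrt s$. For $J\subseteq\{1,\dots,K\}$, let $I_J$ be the integral of $\Phi_1$ over the region where $\theta_k\notin\mathcal M$ exactly for $k\in J$.

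*Step 2: Small sets $J$.* This step holds for every design. We have $\mathbb E\|\mathbf v-\mathbb E\mathbf v\|_2^2\le Kn$. So with probability at least $1/2$, the vector $\mathbf v$ lies in a ball of radius $\sqrt{Ks}$. That ball meets at most $C^K$ cubes of the grid of side $\sqrt s$. By Cauchy–Schwarz, $\|\mathbf Af\|_\infty\le\sqrt s$ with probability at least $c^K$.

Put $\delta=1/(2\sqrt s)$. The function $\max\{0,1-\langle\theta\rangle/\delta\}$ is at most 1 and is supported in $\mathcal M$. Its Fourier coefficient at an integer $u$ is $\delta(\sin(\pi\delta u)/(\pi\delta u))^2$. This is always nonnegative, and is at least $4\delta/\pi^2$ for $|u|\le\sqrt s$. Integrating $\Phi$ against the product of $K$ such functions gives
$$\int_{\mathcal M^K}\Phi\ge(c/\sqrt s)^K=:I_*.$$
Using $\Phi\ge0$ and (11), we obtain
$$\sum_{|J|\le\gamma K/4}I_J\ge I_*-e^{-\gamma H/3}2^K\nu^{(1-\gamma/4)K}=(1-o(1))I_*. \tag{12}$$
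Indeed, the ratio of the subtracted term to $I_*$ is at most $\exp((-\gamma/3+\gamma/4+O(\beta))H)$.

*Step 3: Large sets $J$.* We now average over the design. For integers $u$, define the real functions
$$\psi(u)=\int_{\mathcal M}\chi(\theta u)\,d\theta,\qquad \varphi(u)=\int_{\mathcal M^c}\chi(\theta u)\,d\theta=\mathbf 1_{\{u=0\}}-\psi(u).$$
Let $f'$ be an independent copy of $f$. Since $|\psi|\le\nu$ and the inputs are independent,
$$\mathbb E_{\mathbf A}I_J^2\le\nu^{2(K-|J|)}\,\mathbb E_{f,f'}\Big[\mathbf 1_{\{f,f'\text{ full}\}}\,\big|\mathbb E_{\mathbf a}\,\varphi(f(\mathbf a))\varphi(f'(\mathbf a))\big|^{|J|}\Big]. \tag{13}$$

Say that $f$ is *far* from $f'$ if at least $\gamma n$ cells contain a term of $f$ whose monomial is absent from $f'$. In that case, at least $\gamma\Lambda/2$ groups each contain at least $\gamma t/2$ such terms. For $\theta\notin\mathcal M$ and any $\theta'$, Lemma 8 applies to the part of $\theta f+\theta'f'$ in each of these groups, because $(\gamma t/2)\Lambda^2/s\ge1$. The groups have disjoint inputs, so
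$$|\mathbb E_{\mathbf a}\chi(\theta f+\theta'f')|\le e^{-c\Lambda}.$$
Hence the inner expectation in (13) has absolute value at most $e^{-c\Lambda}$.

A full $f$ is far from zero, so the same estimate gives $\mathbb P_{\mathbf a}(f=0)\le2\nu$. Thus $\mathbb E_{\mathbf a}\varphi(f)^2\le5\nu$. By Cauchy–Schwarz, the inner expectation in (13) has absolute value at most $5\nu$ for every full pair.

If $f$ is full but not far from $f'$, then in at least $(1-2\gamma)n$ cells both of its chosen monomials occur in $f'$. This has probability at most
$$2^n(2/Q)^{2(1-2\gamma)n}\le e^{-(1-3\gamma)H}.$$
For $|J|>\gamma K/4$, it follows that
$$\frac{\mathbb E_{\mathbf A}I_J^2}{I_*^2}\le(Cs)^Ke^{-c\Lambda K}+e^{-(1-3\gamma)H}(C\Lambda\sqrt s)^K\le e^{-\epsilon H/2}.$$
There are only $2^K=e^{o(H)}$ sets $J$. By Markov's inequality, $\sum_{|J|>\gamma K/4}|I_J|\le I_*/2$ with probability $1-o(1)$. Together with (12), this gives $\int\Phi_1>0$. ■

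## IX. Extensions

Theorem 1 shows that the random design is asymptotically optimal among nonadaptive binary designs for identifying a given system. For simultaneous identification, it places the optimum over all such designs between $(1-o(1))K^*(S)$ and $(2+o(1))K^*(S)$, with the random design at the upper end. We do not determine whether a structured design can do better.

Our argument requires fixed $D$. The product $\prod_{i=1}^D(a_{2i-1}-a_{2i})$ has $2^D$ terms and is nonzero on only a fraction $2^{-D}$ of the cube. This suggests that the threshold changes when $D$ is comparable to $\log S$. Finding an efficient decoder at the threshold, and finding the corresponding threshold with noisy outputs, are also left open.

## Appendix

### A. Proof of Lemma 4

Constants in this proof depend on $d$ and $\gamma$. We use hypercontractivity [20, Ch. 9]: a polynomial $P$ of degree at most $k$ in independent signs satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$. Consequently, $\mathbb P(|P|>t\|P\|_2)\le\exp(-c_kt^{2/k})$ for large $t$. This applies to polynomials in $\xi$, since each $\xi_i$ is an average of two independent signs.

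We induct on $d$. For $d=1$, (3) gives $\operatorname{bias}(T)\le e^{-4V}$. Let $d\ge2$. By hypothesis, the Gram matrix $G$ of any flattening of $|T|$ satisfies
$$\|G\|_F^2\le\|G\|\operatorname{tr}G\le s^{-\gamma}V^2. \tag{14}$$
Put $L=\lceil s^{\gamma/20}\rceil$, and let $w_i$ be the sum of the squared entries of the slice $T_i$.

*Case 1: The slices with $w_i\le L^{-1/2}$ carry at least half of $V$.* Summing over these slices only, define
$$R=\sum_iT_i(\xi)^2,\qquad X=R-4\sum_iT_i(\xi)^4.$$
Since $\langle t\rangle^2\ge t^2-4t^4$ for every real $t$, the sum in (3) is at least $X$. Also $\mathbb ER\ge2^{-d}V$.

Expand $\operatorname{Var}R$ as a sum over four entries of $T$, with the first two in one slice and the last two in one slice. The covariance attached to a term is at most 1 in absolute value. It vanishes unless the four indices pair up in every direction. Classify the directions by the pairing $12|34$, $13|24$, or $14|23$. Put the first direction in the first class. Put any other direction in which all four indices coincide in the second class.

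If all directions are in the first class, the covariance vanishes by independence. For any other classification, let $G$ be the Gram matrix of $|T|$ obtained by summing over the directions in the first class. Let $u,u'$ range over multi-indices of the second class and $v,v'$ over those of the third. The contribution is at most
$$\sum_{u,u',v,v'}G(uv,u'v')\,G(uv',u'v)\le\|G\|_F^2.$$
Thus $\operatorname{Var}R\le3^ds^{-\gamma}V^2$.

Hypercontractivity gives $\|\sum_iT_i(\xi)^4\|_2\le C\sum_iw_i^2\le CL^{-1/2}V$. Hence $\|X-\mathbb ER\|_2\le CL^{-1/2}V$. Since $X$ has degree at most $4d$,
$$\mathbb P(X<2^{-d-1}V)\le\exp(-cL^{1/(4d)}).$$
The required bound follows from (3).

*Case 2: The other slices carry at least half of $V$.* By dyadic decomposition, there are $w\ge L^{-1/2}$ and $n$ slices with $w\le w_i<2w$, where $nw\ge cV/\ln s$.

Split the last $d-1$ directions into row directions, possibly none, and a nonempty set of column directions. Let $B_i$ be the resulting matrix of $|T_i|$. By (14),
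$$\sum_{i,j}\|B_iB_j^T\|_F^2=\Big\|\sum_iB_i^TB_i\Big\|_F^2\le s^{-\gamma}V^2.$$
For two independent uniform choices among our $n$ slices, the mean of the summand is at most $Cs^{-\gamma}w^2\ln^2s$. Choose $L$ slices independently. Since $L^6s^{-\gamma}\ln^2s\to0$, Markov's inequality and a union bound give a choice, relabeled $1,\dots,L$, for which
$$\|B_iB_j^T\|_F\le w/L^2\qquad(i\ne j) \tag{15}$$
for every such split. The split with no row directions shows that these slices are distinct.

Consider a split with both sides nonempty. Applying (15) to its transpose shows that the block matrix $(B_i^TB_j)_{i,j}$ has norm at most $3w$. This norm equals $\|\sum_iB_iB_i^T\|$. Using (15) again gives $\|\sum_iB_i\|^2\le4w$.

Delete all other slices, which cannot decrease the bias, and condition on $\xi_1,\dots,\xi_L$. Except with probability $e^{-L/8}$, at least $L/4$ of these are nonzero. Let $T'$ be $\sum_i\xi_iT_i$ with entries reduced to $[-\frac12,\frac12]$. It has at most $2s$ nonzero entries. Since $|T'|\le\sum_i|T_i|$ entrywise, each flattening of $|T'|$ has squared norm at most $4w$.

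For numbers $t_i\in[-\frac12,\frac12]$, we have
$$\Big\langle\sum_it_i\Big\rangle^2\ge\sum_it_i^2-3\sum_{i<j}|t_it_j|.$$
Indeed, if $a$ is the largest $|t_i|$ and $b$ is the sum of the others, the left side is at least $a^2-2ab$, while $\sum_it_i^2\le a^2+ab$. Apply this entrywise and use (15) with no row directions. The squared entries of $T'$ sum to at least $Lw/4-3w/2\ge Lw/5\ge\sqrt L/5$. So $T'$ satisfies the hypotheses for $d-1$ with $\gamma/50$ in place of $\gamma$. Induction completes the proof. ■

### B. Proof of Lemma 7

Form $V_1,\dots,V_d$ by placing one input from each selected monomial in each part. The associated array $T$, taken over $\mathbb F_p$, has $r$ nonzero diagonal entries. Fourier inversion, Jensen's inequality, and Lemma 3 give
$$\mathbb P(g=0)^{2^d}\le\mathbb P(T(\xi)=0).$$
By Fourier inversion and Hölder's inequality, a linear form in $\xi$ with $n$ nonzero coefficients vanishes with probability at most
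$$\frac1p\sum_{\theta\in\mathbb F_p}\cos^{2n}(\pi\theta/p)\le\frac1p+\frac1{\sqrt n}. \tag{16}$$

If $d\ge2$, substitute the variables in the last direction. The diagonal entries of the new array are linear forms $\ell_1,\dots,\ell_r$, and $\ell_i$ involves the $i$th variable.

If at least half of these forms have at least $\sqrt r$ nonzero coefficients, then (16) and Markov's inequality show that at least $r/4$ take nonzero values, with probability $1-O(r^{-1/4})$. Otherwise, among the shorter forms we can greedily choose at least $\sqrt r/2$ so that each involves a variable absent from those chosen earlier. Each is nonzero with conditional probability at least $1/2$.

In either case, at least $\sqrt r/8$ diagonal entries remain nonzero with probability $1-O(r^{-1/4})$. Repeat until one direction remains, and apply (16). ■

### C. Proof of Lemma 8

By Lemma 3 and a suitable partition, it suffices to show that an array $T$ with $\sum_m\langle T(m)\rangle^2\ge e^{-D}$ has bias at most $1-c$.

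Consider numbers $v_{ij}\in[-\frac12,\frac12]$. Put $w_i=\sum_jv_{ij}^2$ and $X_i=\sin^2(\pi\sum_j\xi_jv_{ij})$. Then
$$\mathbb EX_i=\frac12\Big(1-\prod_j\cos^2(\pi v_{ij})\Big)\ge c\min\{1,w_i\},\qquad \mathbb EX_i^2\le C\min\{1,w_i\}^2.$$
Thus $\|\sum_iX_i\|_2\le C\,\mathbb E\sum_iX_i$. By the Paley–Zygmund inequality, with probability at least $c$,
$$\sum_i\Big\langle\sum_j\xi_jv_{ij}\Big\rangle^2\ge c\min\Big\{1,\sum_iw_i\Big\}.$$
Apply this to each direction of $T$ in turn, reducing the entries modulo 1 each time. We obtain $\langle T(\xi)\rangle\ge c$ with probability at least $c$. Therefore $\operatorname{bias}(T)=\mathbb E\cos(2\pi T(\xi))\le1-c$. ■
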